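# ON REPLACING TIME-DEPENDENT TRAVEL TIMES BY CONSTRAINTS ON MOVEMENT AND PARKING

Claude

*Autonomous unpublished manuscript*

**Summary:** In Gaul's shortest-route model the length of an arc depends on the departure time. In the model of Halpern and Priess lengths are constant, and only the constraints on movement and parking vary. It is shown that, in discrete time, an arc with arbitrary integer travel times between 0 and $L$ can be replaced exactly by $O(\log L)$ arcs of constant length. The replacing network depends only on $L$, and its closures can be decided without knowledge of future travel times. In the worst case the order $\log L$ is necessary, even without overtaking. As a special case, an optical flexible delay line with maximum delay $L$ can be built from $O(\log L)$ switches of size $2\times2$ instead of $O(\log^2L)$.

## Introduction

Time enters shortest-route problems in two ways. Cooke/Halsey [3] and Dreyfus [4] let the length of an arc be a function of the departure time. Halpern/Priess [6] keep the lengths constant, but close arcs and forbid parking at given times. Gaul [5] admits both kinds of dependence. He regards his model as slightly more general than that of [6], and the difference he points to is the possibility of overtaking on an arc. Later work has dealt with waiting policies and computational complexity (see for example [10],[18]). The size of the difference between the two models seems not to have been examined: how many arcs of the kind used in [6] are needed to do the work of one arc of the kind used in [5]?

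If the travel times are integers between 0 and $L$, then $L+1$ parallel arcs suffice. A natural attempt to save arcs is a chain whose $i$-th link offers the lengths 0 and $2^i$. This fails, because routes which meet can exchange their continuations. If the travel times are 3 for departure at time 0 and 0 for departure at time 1, both routes complete the first link at time 1. The first of them can then arrive at time 1 as well.

A related problem has been studied in optical switching, where packets cannot wait and are sent through fibres of fixed length. A *flexible delay line* gives each packet a delay of at most $L$ which becomes known when the packet appears. No two packets have the same exit time. Chen/Cheng/Lee [2] build it from $O(\log^2L)$ switches of size $2\times2$, and from $O(\log L)$ switches if overtaking is excluded. The first bound appears to be the best published one. For the related priority queues of Sarwate/Anantharam [13], Tang et al. [15] use $O(\log^2B)$ fibres and one large switch for capacity $B$. Logarithmic size is known to be attainable if packets are first collected in batches and then rearranged (see [7],[8]). This adds a delay of the order of the batch length, so that the travel times are not reproduced.

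In this paper it is shown that $O(\log L)$ arcs suffice without added delay and without knowledge of the future. Overtaking is allowed. Unlike in the optical problem, any number of departure times may also lead to the same arrival time. A lower bound of the same order is given.

Several known ideas are used. Lemma 2 employs buffers of geometrically growing size, in the manner of Pippenger/Fischer [11]. Lemma 3 rests on the rearrangement argument of Beneš [1], which was transferred to time slots in [7], and on a factorization of mappings as in Thompson [16]. Lemma 4 is the usual potential argument of Spencer [14] and Raghavan [12]. Spreading routes over intermediate positions is due to Valiant [17], and their successive separation is modelled on Leighton/Maggs/Rao [9].

## Formulation of the Problem

Time is measured in integers. A *travel time function* bounded by $L$ is a mapping
$$l:\{0,1,2,\dots\}\to\{0,1,\dots,L\}\cup\{\infty\},$$
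where $\infty$ indicates that there is no connection. Put $f(t)=t+l(t)$.

A *network* $H$ is a finite directed graph with constant nonnegative integer arc lengths. It has a node $p$ without entering arcs and a node $q$ without leaving arcs. Loops and parallel arcs are admitted, since they can be removed by subdivision at the cost of a factor 3.

A *timetable* states, for every $t$, which arcs are open, that is, may be entered at time $t$. It also states in which nodes parking from $t$ to $t+1$ is allowed. This is the model of [6] in the form given in [5]. A pair $(v,t)$ of a node and a time is called a *point*. A route *leaves* $p$ at time $t$ if it enters its first arc at that time.

A network with a timetable *replaces* $l$ if, for every $t$, the set of arrival times at $q$ of the feasible routes leaving $p$ at time $t$ is $\{f(t)\}$. For $l(t)=\infty$ this set is to be empty.

**Theorem 1:** There is an absolute constant $c$ such that for every $L\ge2$ there is a network $H_L$ with at most $c\log L$ arcs and the following property. Every travel time function $l$ bounded by $L$ is replaced by $H_L$ under a timetable which forbids all parking. The timetable is produced by a deterministic rule, and the arcs open at time $t$ depend only on $l(0),\dots,l(t)$.

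**Theorem 2:** Let $L\ge1$ and $l(t)=\min\{L,\lfloor t/L\rfloor\}$. Suppose that in some network with some timetable the earliest arrival time at $q$, when leaving $p$ at time $t$, is $t+l(t)$ for every $t$. Then the network has at least $\frac13\log_2(L+1)$ arcs.

The function in Theorem 2 admits no overtaking. The network may be designed for this one function, parking may be used, and only the earliest arrival times have to be correct.

Some notation is needed. A *dyadic interval of order $i$* is a set of integers $\{k2^i,\dots,(k+1)2^i-1\}$. For an integer $C\ge1$, a family $\mathcal J$ of dyadic intervals is called *$C$-sparse* if it satisfies Carleson's packing condition
$$\sum_{J\in\mathcal J,\ J\subseteq I}|J|\le C|I|\qquad\text{for every dyadic interval } I.$$
Let $\sigma$ be an integer. If $J+\sigma|J|\subseteq I$, then $J$ lies in one of the $|\sigma|+1$ consecutive dyadic translates of $I$ from $I$ to $I-\sigma|I|$. Hence
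$$\mathcal J\text{ is $C$-sparse}\ \Rightarrow\ \{J+\sigma|J| : J\in\mathcal J\}\text{ is $(|\sigma|+1)C$-sparse.}\tag{1}$$
All constants hidden in the $O$-notation are absolute.

## The Solution Procedure

It is convenient to construct routes first and to derive the timetable from them. For every $x$ with $l(x)<\infty$, let a *vehicle* with *target* $y=f(x)$ appear at $(p,x)$. A *guidance* gives every vehicle a route without parking from $(p,x)$ to $(q,y)$. It is *on-line* if the arcs entered up to time $t$ depend only on the vehicles which have appeared up to time $t$. Its *load* is the largest number of different targets among the vehicles passing through one point.

**Lemma 1:** If a network with $m$ arcs has an on-line guidance of load at most $K$ for all $l$ bounded by $L$, then a network with at most $K^2m$ arcs has the property stated in Theorem 1.

**Proof:** Replace every node except $p,q$ by $K$ copies. Replace every arc by arcs of the same length between all copies of its ends.

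When a vehicle enters an arc, its next point is known. If a copy of that point is already labelled with the vehicle's target, the vehicle is sent there. Otherwise an unused copy is taken and given this label. The bound on the load ensures that there is one. Label $(p,t)$ with $f(t)$ and $(q,t)$ with $t$.

Open an arc exactly at the times when a vehicle enters it. Then open arcs join only points with equal labels. A route leaving $p$ at time $t$ can therefore reach $q$ only at time $f(t)$, and the route of the vehicle does so. If $l(t)=\infty$, no arc leaving $p$ is open at time $t$. ∎

The first tool is a network which rearranges the vehicles of dyadic time intervals. Intervals of different orders have to share its arcs, and this is organized by a system of queues.

Let $\mathcal J$ be a $C$-sparse family of dyadic intervals of nonnegative integers, all of order at most $\nu$. The *blocks* of $J\in\mathcal J$ are its dyadic subintervals, including $J$. Blocks of different members of $\mathcal J$ are regarded as different. There are also dummy blocks, whose halves are dummy blocks.

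For $i=0,\dots,\nu$, queue $i$ holds blocks of order $i$ and is served first-in first-out. At time 0 it holds $4C$ dummies. Queue $\nu+1$ is an unlimited supply of dummies. At each time $t\ge1$ three operations are performed:

(a) Every $J\in\mathcal J$ with $\max J=t-1$ is appended to the queue of its order.

(b) $2C$ blocks are removed from queue 0.

(c) For $i=0,\dots,\nu$ in turn, queue $i$ is *refilled*: as long as it holds fewer than $4C$ blocks, a block is removed from queue $i+1$ and both its halves are appended to queue $i$.

Let $D_i(s,t)$ be the number of blocks removed from queue $i$ at the times $s+1,\dots,t$.

**Lemma 2:** One has $D_i(s,t)\le\lceil 2C(t-s)/2^i\rceil$. A block appended to queue $i$ stays there for more than $2^i$ and at most $14\cdot2^i$ units of time.

**Proof:** Let $N_i(t)\ge4C$ be the length of queue $i$ after the operations of time $t$. By induction on $i$, at most $2C$ blocks are removed from a queue at one time, so no queue runs empty.

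After a time at which queue $i$ has received halves, its length is at most $4C+1$. Comparing the last such time in $(s,t]$, if there is one, with time $s$ gives $2D_{i+1}(s,t)\le D_i(s,t)+1$. Since $D_0(s,t)=2C(t-s)$, the first assertion follows.

A block appended at time $t$ has at least $2C$ blocks in front of it after the operations of that time. Thus $2C+1$ further removals are needed before it has left. These take more than $2^i$ units of time.

For the upper bound put
$$U_i(t)=\sum_{j=0}^{i}2^j\,(N_j(t)-4C)\ \ge 0,\qquad U_{-1}=0.$$
Let $W_i(s,t)$ be the total length of the intervals of order at most $i$ appended in (a) during $(s,t]$. They lie in dyadic intervals of order $i$ which meet $[s,t-1]$. Hence $W_i(s,t)\le C(t-s+2^{i+1})$. For $-1\le i\le\nu$ one obtains
$$\begin{aligned}U_i(t)-U_i(s)&=W_i(s,t)+2^{i+1}D_{i+1}(s,t)-2C(t-s)\\&\le 2^{i+1}\bigl(D_{i+1}(s,t)+C\bigr)-C(t-s).\end{aligned}\tag{2}$$

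Given $t$ and $i\ge0$, let $s\le t$ be the last time at which queue $i$ received halves, or $s=0$ if there is none. Then $D_{i+1}(s,t)=0$ and $U_i(s)\le U_{i-1}(s)+2^i$. By (2),
$$U_i(t)\le U_{i-1}(s)+(2C+1)2^i .$$
Induction gives $U_i\le(2C+1)2^{i+1}$, and therefore $N_i\le8C+2$.

Now (2), applied to $i-1$ and arbitrary $s\le t$, yields
$$D_i(s,t)\ge C(t-s)/2^i-3C-1.$$
For $t-s=14\cdot2^i$ the right side is $11C-1\ge8C+2$. All blocks present at time $s$ have then left. ∎

From now on let $\Delta=90$.

**Lemma 3:** For every $\nu\ge0$ there is a graph $M_\nu$ with $O(\nu+1)$ arcs of constant length, entries $p_0,\dots,p_\nu$ and exits $q_0,\dots,q_\nu$, which has the following property for all given $C$ and $K$.

Let vehicles appear at the entries, at most $K$ at one point. A vehicle which appears at $p_j$ during the dyadic interval $J$ of order $j$ brings with it an *exit time* in $J+\Delta|J|$, at which it has to be at $q_j$. Suppose that the intervals $J$ which occur form a $C$-sparse family. Then the vehicles can be guided on-line, without parking, so that the vehicles at any one point have $O(CK)$ different exit times.

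**Proof:** Vehicles which appear at the same point can be numbered from 1 to $K$, and each number can be treated separately. So let $K=1$. The graph consists of three equal *passes* in series, each of which shifts an interval $J$ by $30|J|$.

*The task of one pass.* Let $J$ have order $j$. For a vehicle of $J$, denote by $s,s'\in\{0,\dots,2^j-1\}$ the residues modulo $2^j$ of the times at which it enters and is to leave the pass. Suppose that every vehicle is assigned a chain of blocks $J=I_j\supset\dots\supset I_0$, with $I_i$ of order $i$, such that the following holds:
$$\begin{gathered}\text{two vehicles with the same block $I_i$ have the same value $s'$}\\ \text{whenever their values $s$, or their values $s'$, agree modulo $2^i$.}\end{gathered}\tag{3}$$
Such an assignment exists in the following two cases.

First, let $s\mapsto s'$ be injective. Suppose that the vehicles of a block of order $i\ge1$ have different $s$ and different $s'$ modulo $2^i$, as is true for $J$. Join two of them if their values $s$, or their values $s'$, agree modulo $2^{i-1}$. The resulting graph is a union of two matchings, hence bipartite. Assign its two classes to the two halves of the block and continue.

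Second, let $s\mapsto s'$ not increase distances. Take for $I_i$ the block which contains the entry time. Within a block of order $i$ the values $s$ differ by less than $2^i$, and so do the values $s'$. This gives (3).

*The graph of one pass.* Besides entries and exits there are nodes $d_i,d_i'$ for $0\le i\le\nu$. The arcs are:

| arc | length |
|---|---|
| $p_i\to d_i$, and a loop at $d_i$ | $2^i$ |
| $d_{i+1}\to d_i$ and $d_i'\to q_i$ | $0$ |
| $d_0\to d_0'$ | $29$ |
| $d_i'\to d_{i+1}'$ (28 parallel arcs) | $c\,2^i,\ 1\le c\le28$ |

Run the queues, and let $\theta_i$ be the time at which the vehicle's block $I_i$ is appended. Then $\theta_j=\min J+2^j$, and at that time all vehicles of $J$ are known. By Lemma 2,
$$2\cdot2^i<\theta_i-\theta_{i+1}\le28\cdot2^i\qquad(i<j).\tag{4}$$

The vehicle goes through $d_j,\dots,d_0,d_0',\dots,d_j',q_j$. It moves on from $d_i$ at the time $\alpha_i$ and is at $d_i'$ at the time $\beta_i$, where
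$$\begin{aligned}&\theta_i\le\alpha_i<\theta_i+2^i,&&\alpha_i\equiv s\pmod{2^i},\\&\theta_i+29\cdot2^i\le\beta_i<\theta_i+30\cdot2^i,&&\beta_i\equiv s'\pmod{2^i}.\end{aligned}$$
The entry arc brings it to $d_j$ at time $\alpha_j$. For $i<j$ it reaches $d_i$ at time $\alpha_{i+1}<\theta_i$ and uses the loop until $\alpha_i$. Further, $\beta_0=\alpha_0+29$. The difference $\beta_{i+1}-\beta_i$ is a multiple of $2^i$, and by (4) it lies strictly between 0 and $29\cdot2^i$. Thus all required arcs exist.

Finally, $\beta_j$ is the time with residue $s'$ in $J+30|J|$. No decision needs a value $\theta_i$ before that time has come, so the guidance is on-line.

By (3), the vehicles of one block of order $i$ which are at $(d_i,t)$ have a single value $s'$. The same holds at $(d_i',t)$. A block can be represented at these points only if $|t-\theta_i|<30\cdot2^i$. All such blocks leave queue $i$ within a period of length $74\cdot2^i$, so by Lemma 2 there are at most $148C$ of them.

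*The three passes.* Sort the vehicles of $J$ by their final exit times, breaking ties arbitrarily.

1. The first pass takes each vehicle to its rank $0,1,\dots$ in this order. This mapping is injective.
2. The second pass takes it to the number of different exit times smaller than its own. This mapping does not increase distances.
3. Vehicles now share a position exactly if they share their exit time, and from here on they travel as one. The third pass takes them to the final position, which is again injective.

In every pass the value $s'$ determines the final exit time. By (1), the three passes work on families which are $C$-, $31C$- and $61C$-sparse. This proves the bound. ∎

$M_\nu$ will be called a *mixer*. The dyadic intervals of one fixed order are 1-sparse, so they can always be rearranged. The family of all intervals of order at most $\nu$ is only $(\nu+1)$-sparse. For this reason Lemma 3 alone does not give Theorem 1, and a second tool is needed.

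**Lemma 4:** Let $E$ be a finite set of *counters* and let $\varepsilon>0$. Items are presented one after another. Each has a finite nonempty list of options, and each option *hits* a subset of $E$. Let $\mu_e$ be the sum, over the items presented so far, of the fraction of their options which hit $e$. An option can be chosen for each item on presentation so that the number $X_e$ of chosen options hitting $e$ always satisfies
$$X_e\le(1+\varepsilon)\bigl(\mu_e+\varepsilon^{-1}\ln|E|\bigr),\qquad e\in E.$$

**Proof:** Put $\Phi=\sum_e(1+\varepsilon)^{X_e}\exp(-\varepsilon\mu_e)$. Suppose a fraction $\pi$ of the options of the new item hits $e$. On average over the options, the term of $e$ is then multiplied by $(1+\varepsilon\pi)\exp(-\varepsilon\pi)\le1$. So some option does not increase $\Phi$, and $\Phi\le|E|$ can be maintained. Take logarithms and use $\ln(1+\varepsilon)\ge\varepsilon/(1+\varepsilon)$. ∎

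Now the main network can be described. Let $n=2^h$ be the smallest power of two with $n\ge\max\{4,\log_2L\}$, and put
$$F=n^3=8^h.$$
A time $t$ belongs to the *frame* $\lfloor t/F\rfloor$. For the present only vehicles with $y-x\ge3\Delta F$ are considered. Let $a$ and $b$ be the frames of $x$ and $y$. The *height* $k$ of the vehicle is defined by
$$3\Delta\,2^k\le b-a<6\Delta\,2^k.\tag{5}$$
Since $3\Delta\le b-a\le2^n$, one has $0\le k<n$.

The vehicles are first placed in an auxiliary graph, the *ladder*, whose lengths are counted in frames. It has two nodes $u_i,v_i$ on each *level* $i=0,\dots,n-1$.

- From $u_i$ to $u_{i+1}$, and from $v_{i+1}$ to $v_i$, there are three arcs with the lengths $(\Delta-1)2^i$, $\Delta2^i$, $(\Delta+1)2^i$.
- From $u_i$ to $v_i$ there are arcs with the lengths $c\,2^i$, $\Delta\le c\le4\Delta$.

A pair of a ladder node and a frame is called a *station*. For a number $z\in\{0,\dots,2^k-1\}$, the *plan* of the vehicle visits $u_0,\dots,u_k,v_k,\dots,v_0$, namely
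$$\begin{aligned}u_i&\text{ in frame }\ 2^i\bigl(\lfloor a/2^i\rfloor+\Delta\bigr)+(z\bmod2^i),\\ v_i&\text{ in frame }\ 2^i\bigl(\lfloor b/2^i\rfloor-\Delta\bigr)+(z\bmod2^i).\end{aligned}\tag{6}$$
Subtracting consecutive frames shows that this is a route in the ladder. For the arc from $u_k$ to $v_k$ one uses $3\Delta\le\lfloor b/2^k\rfloor-\lfloor a/2^k\rfloor\le6\Delta$, which follows from (5).

Many vehicles may have the same target, so not all plans can be completed. For a dyadic interval $Y$ of frames of order $i<n$, let $V(Y)$ be the set of vehicles with $b\in Y$ which actually reach $v_i$. Call $Y$ *full* if
$$|V(Y)|>7\Delta F|Y|.$$
If $Y$ is full or $i=0$, all vehicles of $V(Y)$ leave the ladder at $v_i$. Otherwise they continue. This defines $V(Y)$ by downward induction on $i$, independently of the numbers $z$. By (6), the vehicles of $V(Y)$ are at $v_i$ during the frames $Y-\Delta|Y|$.

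It remains to give the vehicles times within the frames. A *band* of order $r$, $0\le r<h$, is a dyadic interval of $2^r$ levels. A *passage* through a band is a maximal section of a plan whose levels lie in the band. Every passage which is actually begun will get a *colour* in $\{0,\dots,7\}$.

A vehicle at a station belongs to one passage of each order $r$, with colour $c_r$ say. If the frame of the station is $\tau$, the vehicle is to be at its node at the time
$$F\tau+\sum_{r=0}^{h-1}c_r8^r.\tag{7}$$

The network $G_L$ which makes these times possible is obtained from the ladder as follows.

- An arc of length $\lambda$ from $u_i$ to $v_i$ gets the length $F\lambda$. No colour changes on it.
- Consider an arc of length $\lambda$ between the levels $i-1$ and $i$, in either direction. Let $2^r$ be the largest power of two dividing $i$, and put $w=8^{r+1}$. The arc is replaced by a mixer $M_{3r+3}$, used only for intervals of length $w$, followed by an arc of length $F\lambda-\Delta w$.
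- A mixer $M_{3h}$, used only for intervals of length $F$, leads from $p$ to $u_0$.
- There is one *final mixer* $M_{n-1+3h}$. Arcs of length 0 lead from each $v_i$ to its entry of order $i+3h$, and from its exits to $q$.

The length $F\lambda-\Delta w$ is nonnegative. For $i\ge2$ one has $\lambda\ge\Delta$ and $w\le F$. For $i=1$ one has $\lambda\ge\Delta-1$, $w=8$ and $F\ge64$.

Only the colours $c_0,\dots,c_r$ can change between the levels $i-1$ and $i$. Thus a vehicle which departs in a dyadic interval $J$ of length $w$ has to arrive in $J+F\lambda$, and this is what the mixer and the following arc provide. In the same way, the mixer at $p$ leads from frame $a$ to any desired time in frame $a+\Delta$.

**Algorithm** (for each vehicle):

**Step 1:** When the vehicle appears, compute $a,b,k$ and choose $z$.

**Step 2:**

2.1: Let $P$ be the next station of the plan.

2.2: Colour the passages which begin at $P$, those of higher order first.

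2.3: Move to the node of $P$, arriving at the time (7).

2.4: If this node is $v_i$, and $i=0$ or the interval of order $i$ containing $b$ is full, go to step 3. Otherwise repeat step 2.

**Step 3:** Enter the final mixer with the exit time $y$.

The choices in step 1 and in 2.2 are specified in the proof of Lemma 6. First, 2.4 and step 3 are checked.

**Lemma 5:** For every dyadic interval $Y$ of frames of order $i<n$, one has $|V(Y)|\le21\Delta F|Y|$. Whether $Y$ is full is known at the beginning of the frames $Y-\Delta|Y|$. The full intervals together with the intervals of order 0 form a 4-sparse family.

**Proof:** Consider all vehicles which belong to $V(Y')$ for some $Y'\subseteq Y$. By (5), those of height at most $i$ appear within $7\Delta|Y|$ frames, so there are at most $7\Delta F|Y|$ of them. Those of greater height belong to $V(Y^+)$, where $Y^+$ is the interval of order $i+1$ containing $Y$. They exist only if $Y^+$ is not full, so there are at most $14\Delta F|Y|$ of them. The total is at most $21\Delta F|Y|$, which gives the first assertion.

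A vehicle belongs to $V(Y')$ for at most one full $Y'$. The full subintervals of $Y$ therefore have total length at most $3|Y|$. The intervals of order 0 add at most $|Y|$. For intervals of order $n$ or more the packing condition follows by summation.

Finally, let $Y_k$ be the interval of order $k\ge i$ containing $Y$. The set $V(Y)$ is determined by the vehicles which have some height $k\ge i$ and satisfy $b\in Y_k$. By (5), such a vehicle has
$$a<\min Y_k+2^k-3\Delta2^k\le\min Y-\Delta|Y|.$$
So it has appeared in time. ∎

**Lemma 6:** The choices in step 1 and in 2.2 can be made on-line so that at most $K_0$ vehicles are at one ladder node at one time, where $K_0$ is an absolute constant.

**Proof:** By (6), a station $P$ at $v_i$ determines the interval $Y$ of order $i$ which contains $b$. Let $j(P)$ be the order of the smallest full interval strictly containing $Y$. Put $j(P)=n$ if there is none, and also if $P$ is a station at a node $u_i$. Then
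$$\text{a vehicle reaches }P\iff\text{its plan contains $P$ and }k<j(P).\tag{8}$$
The number $j(P)$ may still be unknown when a choice is made. A counter is therefore kept for each of its relevant values.

Call $(c_{h-1},\dots,c_r)$ the *$r$-address* of a vehicle at a station. The $h$-address is empty. Let $Z_r$ be the largest number of vehicles which reach one station with one $r$-address. By (7), it is $Z_0$ that has to be bounded.

*Choice of $z$.* Group the vehicles by the value $\lfloor a/2^n\rfloor$. A plan stays between the frames $a$ and $b\le a+2^n$. So the plans of one group lie in a fixed range of $2^{n+1}$ frames, and each station concerns at most two groups.

Apply Lemma 4 to each group with $\varepsilon=1$. The options are the values of $z$. The counters are the pairs $(P,j)$, where $P$ is a station in this range and $1\le j\le n$. An option hits $(P,j)$ if its plan contains $P$ and $k<j$. There are at most $4n^22^n$ counters, so $\ln|E|\le2n$.

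By (8), the counter $(P,j(P))$ counts the vehicles which reach $P$. A station on level $i$ determines $z\bmod2^i$, so a vehicle contributes either 0 or $2^{-i}$ to $\mu$. At $u_i$ the station also determines $\lfloor a/2^i\rfloor$, so at most $2^iF$ vehicles contribute. At $v_i$ the contributing vehicles are those of $V(Y)$. By Lemma 5, the sum of $\mu$ over the groups is at most $21\Delta F$ in both cases. Hence
$$Z_h\le2(21\Delta F+4n)\le50\Delta\cdot8^h.\tag{9}$$

*Choice of the colours.* Fix a band $\{i,\dots,i+g-1\}$ with $g=2^r$. All ladder arcs inside it have lengths divisible by $2^i$. A passage through it lasts less than
$$\bigl(2(\Delta+1)+4\Delta\bigr)2^{i+g-1}\le\Gamma:=4\Delta\,2^{i+g}$$
frames. The $(r+1)$-address is constant along the passage and is known when the passage is to be coloured.

Group the passages which are actually begun by their $(r+1)$-address, by $\tau\bmod2^i$ and by $\lfloor\tau/\Gamma\rfloor$, where $\tau$ is their first frame. One group is confined to a fixed set of $2g$ nodes and $2\Gamma/2^i=8\Delta2^g$ frames. For a fixed $(r+1)$-address, each station concerns at most two groups.

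Apply Lemma 4 to each group with $\varepsilon=1/g$. The options are the eight colours. The counters are the triples $(P,j,c)$, where $P$ is one of the stations just described, $j\in\{i+1,\dots,i+g-1\}\cup\{n\}$, and $c$ is a colour. The option $c$ hits $(P,j,c)$ if the passage contains $P$ and the vehicle has height $k<j$. Then
$$\ln|E|\le\ln\bigl(128\Delta g^22^g\bigr)\le11g.$$

Given $P$, put $j'=j(P)$ if $j(P)<i+g$, and $j'=n$ otherwise. A vehicle reaches $P$ exactly if it has begun a passage through this band which contains $P$, and $k<j'$. In the first case this follows from (8). In the second case a vehicle which has begun such a passage meets no full interval on it before $P$, so it does reach $P$.

Consequently, for a fixed $(r+1)$-address, the counter $(P,j',c)$ counts the vehicles which reach $P$ with this address and with $c_r=c$. The sum of its values $\mu$ over the groups is one eighth of the number of vehicles which reach $P$ with this address. Adding the bounds of Lemma 4 for the two groups gives
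$$Z_r\le\Bigl(1+\frac1g\Bigr)\Bigl(\frac{Z_{r+1}}8+22g^2\Bigr).$$
Since $g^3=8^r$, this means
$$\frac{Z_r}{8^r}\le(1+2^{-r})\Bigl(\frac{Z_{r+1}}{8^{r+1}}+22\cdot2^{-r}\Bigr).$$
From (9) and $\prod_{r\ge0}(1+2^{-r})<8$ one obtains $Z_0\le8(50\Delta+44)=:K_0$. ∎

**Proof of Theorem 1:** By Lemmas 3, 5 and 6 the algorithm is on-line. Its load is bounded as follows.

At a ladder node there are at most $K_0$ vehicles at a time.

Each mixer other than the final one receives intervals of a single order and at most $K_0$ vehicles at a time. By Lemma 3, each of its points carries $O(K_0)$ exit times. Each exit time belongs to at most $K_0$ vehicles, because these vehicles reach the next ladder node together. So the load is $O(K_0^2)$.

A vehicle which leaves the ladder with $V(Y)$ enters the final mixer in the time interval $J$ formed by the frames $Y-\Delta|Y|$. If $Y$ has order $i$, then $J$ is dyadic of order $i+3h$, and $y\in J+\Delta|J|$. By Lemma 5 and (1), these intervals are $4(\Delta+1)$-sparse. Here the exit times are the targets, so Lemma 3 bounds the load by $O(K_0)$.

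Next the arcs of $G_L$ are counted. There are $O(n)$ arcs from the nodes $u_i$ to the nodes $v_i$, and the first and the final mixer have $O(n)$ arcs. Between the levels $i-1$ and $i$ there are six mixers with $O(r+1)$ arcs each, where $2^r$ is the largest power of two dividing $i$. The sum of $r+1$ over $1\le i<n$ is at most $n+n/2+n/4+\dots\le2n$. Hence $G_L$ has $O(n)=O(\log L)$ arcs.

There remain the vehicles with $y-x<3\Delta F$. There is an absolute constant $L_0$ such that $3\Delta F\le\sqrt L$ for $L\ge L_0$. For such $L$, these vehicles are sent through the network constructed recursively for the bound $\lfloor\sqrt L\rfloor$, which shares only $p$ and $q$ with $G_L$. For $L<L_0$ one takes $L+1$ parallel arcs for all vehicles.

The load remains bounded by an absolute constant. The total number of arcs is
$$O\bigl(\log L+\tfrac12\log L+\tfrac14\log L+\dots\bigr)+O(1)=O(\log L).$$
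Lemma 1 completes the proof. ∎

The lower bound is a counting argument. Bounds of this type for optical buffers are given in [8],[13].

**Proof of Theorem 2:** Let the network have $m$ arcs. Call the traversal of an arc, or one unit of parking, a *move*. For each $t$ choose a route with arrival time $f(t)$ whose moves end at different points.

Moves of the routes chosen for $t<t'$ cannot end at a common point. Otherwise the second route could continue along the first and arrive at time $f(t)<f(t')$.

Fix $d\in\{0,\dots,L\}$. The $L$ routes with $dL\le t<(d+1)L$ have duration $d$, and together they use at most $2L$ different times. Every move ends at the head of an arc, and there are at most $m$ such nodes. So one of these routes has at most $2m$ moves.

Hence every $d\in\{0,\dots,L\}$ is a sum of at most $2m$ numbers, each of which is 1 or one of the $m$ arc lengths. It follows that
$$L+1\le\binom{3m+1}{m+1}\le2^{3m}.\qquad∎$$

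The comparison of the formulations [5] and [6] can now be made. Substitute a copy of $H_L$ for every arc $(i,j)$, identifying $p$ with $i$ and $q$ with $j$, and keep the parking constraints in the old nodes. This gives

**Corollary 1:** Let a problem in the sense of [5] have $m$ arcs, whose travel times are integers between 0 and $L$, $L\ge2$, whenever a connection exists. Then there is a problem with $O(m\log L)$ arcs of constant length which has the same feasible arrival and departure times at all old nodes. Its graph and its lengths depend only on the old graph and on $L$.

If no two vehicles have the same target, the routes in the proof of Lemma 1 have no point in common. Each node can then be built from a tree of $2\times2$ switches which collects the entering arcs, followed by a tree which distributes to the leaving arcs. This takes at most two switches per arc. Each arc becomes a fibre of its length, or a direct link if the length is 0. Thus the bound $O(\log^2L)$ of [2] is improved as follows.

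**Corollary 2:** A flexible delay line with maximum delay $L\ge2$ can be built from $O(\log L)$ switches of size $2\times2$ and $O(\log L)$ fibres, with deterministic on-line control and without added delay.

The constants in the construction are large and have not been optimized. Theorem 1 bounds the number of arcs and not the number of closure intervals, so it does not by itself give a faster shortest-route algorithm. Continuous time is not treated.
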